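# Two-Sample Testing of Bayesian Networks Without Balancedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether two datasets come from the same distribution is hard in high dimension. A known Bayesian network structure can make it possible with fewer samples than variables. Existing guarantees of this kind rely on a balancedness assumption, which requires every parent configuration of every node to be well represented in the data. Without it, the best known bounds are linear in the number of nodes $d$. We remove the assumption and determine the resulting exponent of $d$. Our test filters parent configurations by their estimated marginal probability, and stops reading a sample once it has passed through too many unsupported ones. For bounded in-degree and alphabet size, it distinguishes equal networks from networks at total variation distance $\epsilon$ using $O(d^{4/5}/\epsilon+\sqrt d/\epsilon^2)$ samples. We also prove that $d^{4/5-o(1)}/\epsilon$ samples are necessary, already for binary networks of in-degree two. The term $\sqrt d/\epsilon^2$ is known to be necessary, so the bound is optimal up to a factor $d^{o(1)}$.

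## 1 Introduction

A basic question in statistics is whether two batches of data were generated by the same process. For general distributions on $d$ variables, answering it takes a number of samples exponential in $d$. In this paper both distributions are Bayesian networks on a known graph. This model includes product distributions, Markov chains, and trajectories of a Markov policy in a tabular Markov decision process (MDP). Learning such a network takes a number of samples linear in $d$, and one hopes that testing is cheaper.

Canonne, Diakonikolas, Kane and Stewart [2] showed that it is cheaper in two cases. For binary product distributions, the two-sample problem has complexity $\Theta(d^{3/4}/\epsilon+\sqrt d/\epsilon^2)$. For binary networks of bounded in-degree, $O(\sqrt d/\epsilon^2)$ samples suffice under *balancedness*. This assumption places lower bounds on all conditional probabilities and on the marginal probability of every parent configuration. A single deterministic relation between variables violates it, and so does a very rare condition that triggers further measurements.

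Other work avoids the assumption. Daskalakis and Pan [3] localize the discrepancy to one node and its parents, and Bhattacharyya et al. [4] learn both networks. Each approach uses $\widetilde O(d/\epsilon^2)$ samples. To our knowledge, it has remained open whether a number of samples sublinear in $d$ suffices for arbitrary networks of bounded in-degree.

Batch reinforcement learning faced a similar obstacle, since its classical analyses assume that the data cover every policy. Liu, Swaminathan, Agarwal and Brunskill [1] replaced that assumption with a construction. They threshold an estimate of the marginal distribution of the data, route unsupported behavior to an absorbing state, and pay for the probability of absorption. We bring this idea to testing. One change is needed, because every sample may pass through unsupported configurations and the whole discrepancy may lie there. We therefore give each sample a budget of unsupported visits before it is absorbed.

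**Our contributions.** We give a test that uses $O(m^{4/5}/\epsilon+\sqrt m/\epsilon^2)$ samples, where $m$ is the total size of the conditional probability tables. It makes no assumption on their entries (Theorem 1). For bounded in-degree and alphabet size, $m=O(d)$. We then show that the exponent $4/5$ cannot be improved by any test, for any in-degree bound of at least two (Theorem 2). Thus testing is cheaper than learning on every such graph, but general networks are polynomially harder to test than either balanced networks or product distributions.

## 2 Problem Setting

Fix a directed acyclic graph with nodes $1,\dots,d$ in topological order and in-degree at most $f$. Node $i$ takes values in a finite alphabet $\Sigma_i$.

A *context* $s$ is a node together with an assignment to its parents. A *cell* is a pair $(s,a)$, where $a$ is a value of that node. Let $m$ be the number of cells. A string $x=(x_1,\dots,x_d)$ *visits* one context $s_i$ at each node, and $s_i$ is determined by $x_1,\dots,x_{i-1}$. Two Bayesian networks on the graph have the form
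$$P(x)=\prod_{i}p_{s_i}(x_i),\qquad Q(x)=\prod_i q_{s_i}(x_i),$$
where the $p_s$ and $q_s$ are arbitrary probability vectors.

Let $\mu_P(s)$ and $\mu_Q(s)$ be the probabilities of visiting $s$. We write
$$\mu(s)=\min\{\mu_P(s),\mu_Q(s)\},\qquad \delta_{s,a}=|p_s(a)-q_s(a)|,\qquad \tau_{s,a}=p_s(a)+q_s(a).$$
We use the convention $0/0=0$. The letter $C$ denotes absolute constants that may change from line to line.

A *tester* receives the graph, a number $\epsilon\in(0,1)$, and independent samples from each of the unknown $P$ and $Q$. With probability at least $2/3$, it must accept if $P=Q$ and reject if $d_{\rm TV}(P,Q)=\frac12\|P-Q\|_1\ge\epsilon$.

## 3 Challenges for Existing Algorithms

Two examples motivate our design. This section is informal and is not used in the proofs. Take $\epsilon$ constant and $n\ll m$ samples.

**Many rare contexts.** Suppose that each sample visits one of about $m$ equally likely contexts, on which $P$ and $Q$ differ. Suppose also that about $m$ further contexts have probability near $1/n$ and identical tables.

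An unbiased estimate of $\|p_s-q_s\|_2^2$ needs two visitors of $s$ from each dataset. Only about $n^4/m^3$ informative contexts have that many, while the other contexts contribute noise of order $\sqrt m$. Comparing conditional distributions therefore needs $n\gtrsim m^{7/8}$. Counting collisions between pairs of samples gives the larger signal $n^2/m$.

**A rare switch.** Now add a root that equals one with probability $1/n$ and then turns on about $m$ other nodes. Two samples in which the root is on collide in about $m$ cells. The collision count then fluctuates by order $m$ even when $P=Q$, which hides the signal until $n\gtrsim m$.

A typical sample visits only about $m/n$ contexts of probability at most $1/n$. Stopping each sample after that many such visits loses little probability, and it reduces the noise to $m/\sqrt n$. This noise matches the signal $n^2/m$ at $n=m^{4/5}$.

## 4 A Support-Filtered Test

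The test draws three independent batches, each containing $n$ samples from $P$ and $n$ from $Q$. Let $N_s$ and $N'_s$ count the visitors of $s$ from $P$ and from $Q$ in the first batch. Following [1], we define a filter by thresholding an estimated marginal:
$$\widehat\mu(s)=\frac{\min\{N_s,N_s'\}}{n},\qquad \zeta(s)=\mathbb 1\big(\widehat\mu(s)\ge b\big),\qquad b=\frac3n .$$
We call $s$ *supported* if $\zeta(s)=1$. The algorithm uses an absolute constant $C_0$, fixed in Appendix B.

**Algorithm 1 (support-filtered two-sample test).**

1. For each supported $s$, put $k_s=\lfloor n\widehat\mu(s)/3\rfloor$. Split its first $3k_s$ visitors from $P$ in the first batch into three consecutive blocks of size $k_s$. Let $X^j_{s,a}$ count the visitors in block $j$ that take value $a$. Define $Y^j_{s,a}$ in the same way from $Q$. Compute
$$Z=\sum_{s:\,\zeta(s)=1}\ \sum_a\frac{(X^1_{s,a}-Y^1_{s,a})(X^2_{s,a}-Y^2_{s,a})}{1+X^3_{s,a}+Y^3_{s,a}} .$$
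2. Set the budget $R=\lceil 3600\,m/(n\epsilon)\rceil$. For a string $x$, let $F(x)\in\{0,1\}^m$ mark the cells $(s_i,x_i)$ at the first $R$ unsupported contexts that $x$ visits, or at all of them if there are fewer than $R$.
3. For $j=2,3$, let $A_j$ and $A_j'$ be the sums of $F$ over the samples from $P$ and from $Q$ in batch $j$. Compute
$$T=\langle A_2-A_2',\ A_3-A_3'\rangle .$$
4. Reject if $Z>C_0\sqrt m$ or $T>C_0\sqrt{Rm}$. Otherwise accept.

The statistic $Z$ compares conditional distributions, so correlations between visits to different contexts do not inflate its noise. The statistic $T$ counts collisions, and the budget limits the effect of those correlations. The algorithm takes $O(m+nd(f+1))$ operations.

## 5 Analysis

We state the results and outline the arguments here. Full proofs are in the appendices.

### 5.1 Main results for the test

**Theorem 1 (Testing without balancedness).** *There is an absolute constant $C_1$ such that the following holds for every graph, every pair of Bayesian networks $P,Q$ on it, and every $\epsilon\in(0,1)$. Suppose that*
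$$n\ \ge\ C_1\left(\frac{m^{4/5}}{\epsilon}+\frac{\sqrt m}{\epsilon^2}\right).$$
*Then, with probability at least $0.9$, Algorithm 1 accepts if $P=Q$ and rejects if $d_{\rm TV}(P,Q)\ge\epsilon$.*

*Proof sketch.* We study an auxiliary process that reads a sample node by node. It is absorbed when the budget runs out or when the likelihood ratio leaves $[1/2,2]$. Before absorption, $P$ and $Q$ cover each other by construction. This bounds $d_{\rm TV}(P,Q)$ by a Hellinger-type term on frequent cells, an $\ell_1$ term on the other cells, and an escape probability (Lemma 1). If both statistics are small, so are the first two terms. The choice of $R$ controls the third. ∎

Since samples from a known network can be generated directly, Theorem 1 also applies to testing an unknown network against a known one on the same graph. It applies to logged trajectories as well.

**Corollary 1 (Comparing two batches of trajectories).** *Consider two time-inhomogeneous MDPs with the same $S$ states, $A$ actions and horizon $H$, each run under an unknown Markov policy. Equality of their state-action trajectory laws can be tested against total variation distance $\epsilon$ using*
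$$O\big((HS^2A)^{4/5}/\epsilon+(HS^2A)^{1/2}/\epsilon^2\big)$$
*trajectories, with no assumption on visitation probabilities.*

*Proof.* Both laws are Bayesian networks on the same graph, with $m\le S+HSA+HS^2A$. ∎

### 5.2 Main results on optimality

**Theorem 2 (The exponent $4/5$ is necessary).** *For every $\eta>0$ and all sufficiently large $d$, there is a graph on $d$ binary nodes with in-degree two that has the following property. For every $\epsilon\in(0,1/2]$, every tester needs more than $d^{4/5-\eta}/\epsilon$ samples from each distribution.*

*Proof sketch.* The network has about $d^{4/5}$ rarely visited groups. Each group has $L\approx d^{1/5}$ slots, and an active slot emits a label. Under the alternative, $P$ and $Q$ disagree on slots that are active with probability $1/L$. For two samples that visit the same group, this changes the frequency with which their labels agree by order $L^{-2}$.

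We add decoy slots that give each pair of visitors its own unknown baseline of agreement. The second parent makes this possible, because a decoy can respond to a short random tag carried by each sample. The alternative then looks like the null with slightly shifted baselines. Each group contributes squared Hellinger distance $\widetilde O(L^{-4})$, so nearly $L^4$ groups cannot distinguish the hypotheses. ∎

We combine this with a published bound [2]. There is an absolute constant $\epsilon_0\in(0,1/2]$ such that, for $\epsilon\le\epsilon_0$, distinguishing the uniform distribution on $\{0,1\}^d$ from product distributions at distance at least $\epsilon$ takes $\Omega(\sqrt d/\epsilon^2)$ samples. Product distributions are Bayesian networks on every graph, so we obtain the following.

**Corollary 2 (Sample complexity).** *Fix bounds of at least two on the in-degree and on the alphabet size. Let $n^\star(d,\epsilon)$ be the optimal sample size for the worst graph on $d$ nodes. For every $\eta>0$, all sufficiently large $d$, and all $\epsilon\le\epsilon_0$,*
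$$\Omega\left(\frac{d^{4/5-\eta}}{\epsilon}+\frac{\sqrt d}{\epsilon^2}\right)\ \le\ n^\star(d,\epsilon)\ \le\ O\left(\frac{d^{4/5}}{\epsilon}+\frac{\sqrt d}{\epsilon^2}\right).$$

When $\epsilon\le d^{-3/10}$, the two sides agree up to constants, and removing balancedness costs nothing. When $\epsilon$ is constant, the exponent of $d$ is $1/2$ for balanced networks, $3/4$ for product distributions, and $4/5$ in general.

## 6 Related Work

The closest results are those of Canonne et al. [2] and Daskalakis and Pan [3]. For constant $\epsilon$, they place the exponent of $d$ between $3/4$ and $1$, and our theorems improve both ends. Bhattacharyya et al. [5] extend the product case to larger alphabets. Daskalakis, Dikkala and Kamath [6] study testing for Ising models.

The marginal filter, the auxiliary absorbing process and the escape term are adapted from Liu et al. [1], who do not consider testing. Absorbing states for poorly sampled regions go back at least to Kearns and Singh [11]. Bounding total variation by stopping a likelihood ratio is classical [12].

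Our statistics are built from tools for unstructured distributions. Separating heavy elements from light ones and counting collisions on the latter is due to Batu et al. [7]. Each summand of $Z$ is a split-sample version of the statistic of Chan et al. [8], with weights as in the flattening method of Diakonikolas and Kane [9]. Such statistics are summed over contexts with random sample sizes in conditional independence testing [10], where each sample visits a single context.

Hiding light elements among decoys is a standard route to lower bounds [7, 13], and it gives the exponent $3/4$ in [2]. The new ingredient in Theorem 2 is the use of tags to create a separate hidden baseline for every pair of samples.

## 7 Discussion & Conclusion

A support filter with a visit budget removes the balancedness assumption from two-sample testing of Bayesian networks, and it attains the optimal exponent in the number of nodes. Several questions remain. Our lower bound loses a factor $d^{o(1)}$ and needs in-degree two, so the exponent for forests is only located in $[3/4,4/5]$. We do not determine the exponent when one of the networks is known. We also do not claim optimal dependence on a growing alphabet size or in-degree.

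## 8 Broader Impact

Tests of this kind could help detect changes in a data collection process or validate a simulator against logs. Our results are theoretical and the constants are not optimized. The guarantee assumes that the graph is correct. Acceptance does not rule out large changes within a subpopulation of probability below $\epsilon$.

---

Appendix A introduces the absorbing process. Appendix B proves Theorem 1, and Appendix C proves Theorem 2.

## A The Auxiliary Absorbing Process

Fix a filter $\zeta$ and an integer $R\ge1$. Let $\nu_P(s)$ be the probability under $P$ of visiting $s$ after fewer than $R$ earlier visits to unsupported contexts. Define $\nu_Q(s)$ in the same way, and put
$$\omega(s)=\min\{\mu(s),\nu_P(s)\},\qquad \epsilon_\zeta=\frac1R\sum_{s:\,\zeta(s)=0}\mu(s).$$

**Lemma 1.** *For any set $\mathcal H$ of cells, let*
$$h=\sum_{(s,a)\in\mathcal H}\omega(s)\frac{\delta_{s,a}^2}{\tau_{s,a}},\qquad \ell=\sum_{(s,a)\notin\mathcal H}\omega(s)\,\delta_{s,a}.$$
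*Then $d_{\rm TV}(P,Q)\le 33\sqrt h+12\ell+3\epsilon_\zeta$.*

*Proof.* For a prefix $z=(x_1,\dots,x_i)$, write $P(z)$ and $Q(z)$ for its probabilities. If $i<d$, write $s(z)$ for the context that it determines at node $i+1$.

Call $z$ *matched* if $P(z)>0$ and $\frac12\le Q(z)/P(z)\le2$. Call $z$ *live* if all of the following hold:

- $i<d$;
- $z$ and all its prefixes are matched;
- fewer than $R$ of $s_1,\dots,s_i$ are unsupported.

The empty prefix is live, and every prefix of a live prefix is live. A *leaf* is a non-live prefix obtained by adding one symbol to a live prefix. Each full string has exactly one leaf among its prefixes.

The sum of $P(z)$ over live $z$ with $s(z)=s$ is at most each of $\nu_P(s)$, $\mu_P(s)$ and $2\mu_Q(s)$. Hence
$$\sum_{z\text{ live}:\ s(z)=s}P(z)\le2\omega(s).\tag{1}$$

*Step 1: reduction to leaves.* The strings extending a leaf $z$ contribute at most $P(z)+Q(z)$ to $\|P-Q\|_1$. There are three cases.

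- If $z$ has length $d$, the contribution is exactly $|P(z)-Q(z)|$.
- If $z$ is unmatched, then $P(z)+Q(z)\le3|P(z)-Q(z)|$.
- Otherwise $z$ is matched and has used up its budget, and $P(z)+Q(z)\le3P(z)$.

A leaf of the third kind has $R$ live prefixes $z'$ with $\zeta(s(z'))=0$. By (1), these leaves have total $P$-probability at most $2\epsilon_\zeta$.

Let $\bar Q$ be the law that uses the tables $q$ at live prefixes and the tables $p$ at all other prefixes. It agrees with $Q$ on leaves, so
$$\|P-Q\|_1\le3\|P-\bar Q\|_1+6\epsilon_\zeta.\tag{2}$$

*Step 2: splitting each table.* Replacing one factor at a time gives
$$\bar Q(x)-P(x)=\sum_{i:\ x_{<i}\text{ live}}Q(x_{<i})\,(q_{s_i}-p_{s_i})(x_i)\prod_{j>i}p_{s_j}(x_j).\tag{3}$$

Let $\mathcal H'$ consist of the cells in $\mathcal H$ with $p_s(a)>0$ and $q_s(a)\le3p_s(a)$. Put $\phi_s(a)=q_s(a)/p_s(a)-1$ on $\mathcal H'$ and $\phi_s(a)=0$ elsewhere. Let $\bar\phi_s=\sum_ap_s(a)\phi_s(a)$, and define $\psi_s$ by
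$$q_s-p_s=p_s\cdot(\phi_s-\bar\phi_s)+\psi_s.$$
The entries of $q_s-p_s$ sum to zero, so $|\bar\phi_s|\le\sum_{a:(s,a)\notin\mathcal H'}\delta_{s,a}$. Therefore $\|\psi_s\|_1\le2\sum_{a:(s,a)\notin\mathcal H'}\delta_{s,a}$.

On $\mathcal H\setminus\mathcal H'$ we have $\delta_{s,a}\le2\delta_{s,a}^2/\tau_{s,a}$. Using $Q(z)\le2P(z)$ and (1), the $\psi$ terms in (3) have total $\ell_1$ norm at most
$$4\sum_s\omega(s)\|\psi_s\|_1\le8\ell+16h.$$

The $\phi$ terms in (3) sum to $P(x)M(x)$, where
$$M(x)=\sum_{i:\ x_{<i}\text{ live}}\frac{Q(x_{<i})}{P(x_{<i})}\big(\phi_{s_i}(x_i)-\bar\phi_{s_i}\big).$$
Under $P$, this is a sum of martingale differences. On $\mathcal H'$ we have $\tau_{s,a}\le4p_s(a)$, so (1) gives
$$\mathbb E_PM^2\le8\sum_{(s,a)\in\mathcal H'}\omega(s)\frac{\delta_{s,a}^2}{p_s(a)}\le32h.$$

Thus $\|P-\bar Q\|_1\le\sqrt{32h}+8\ell+16h$. By (2),
$$d_{\rm TV}(P,Q)\le9\sqrt h+24h+12\ell+3\epsilon_\zeta.$$
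This proves the lemma when $h\le1$, and the lemma is trivial when $h>1$. ∎

## B Proofs for the Testing Guarantee

We use two elementary facts. If $U,U'$ are independent and identically distributed vectors with mean $u$ and covariance $\Gamma$, then
$$\mathbb E\langle U,U'\rangle=\|u\|_2^2,\qquad \operatorname{Var}\langle U,U'\rangle=\|\Gamma\|_F^2+2u^\top\Gamma u\le\|\Gamma\|_F^2+2\|\Gamma\|_F\|u\|_2^2.\tag{4}$$
Also, $0\preceq\Gamma\preceq\Gamma'$ implies $\|\Gamma\|_F\le\|\Gamma'\|_F$.

We take $C_1\ge3600$, so that $n\epsilon\ge3600$ and $R\le m$. The constant $C_0$ is the larger of the absolute constants produced by Lemmas 3 and 5.

### B.1 The filter

**Lemma 2.** *With probability at least $0.98$,*
$$\sum_{s:\,\zeta(s)=0}\mu(s)\le\frac{600m}{n}\qquad\text{and}\qquad\sum_{s:\,\zeta(s)=0}\mu(s)^2\le\frac{1800m}{n^2}.$$

*Proof.* The count $N_s$ is binomial with mean at least $n\mu(s)$. Hence $\Pr(N_s\le2)\le4\,\mathbb E2^{-N_s}\le4e^{-n\mu(s)/2}$, and the same holds for $N'_s$. It follows that $\Pr(\zeta(s)=0)\le8e^{-n\mu(s)/2}$.

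For $x\ge0$ we have $8xe^{-x/2}\le6$ and $8x^2e^{-x/2}\le18$. There are at most $m$ contexts, so the two sums have expectations at most $6m/n$ and $18m/n^2$. Apply Markov's inequality to each. ∎

### B.2 Supported contexts

Put $w_{s,a}=1/(1+X^3_{s,a}+Y^3_{s,a})$, and define the random quantities
$$D_s=k_s^2\sum_aw_{s,a}\delta_{s,a}^2,\qquad D=\sum_{s:\,\zeta(s)=1}D_s.$$

**Lemma 3.** *With probability at least $0.98$, $|Z-D|\le D/2+C_0\sqrt m$.*

*Proof.* Reveal the first batch one node at a time, across all its samples. The values of nodes before $i$ determine the visitors, the filter and the blocks of every context at node $i$. Given those values, the values at node $i$ are independent, with laws $p_s$ or $q_s$.

At node $i$, reveal the third blocks first, and let $\mathcal G_i$ be the information available at that moment. Let $Z_s$ be the contribution of a supported context $s$ to $Z$. Given $\mathcal G_i$, the variables $Z_s$ at node $i$ are independent. Each has the form in (4), with
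$$U=\big(\sqrt{w_{s,a}}\,(X^1_{s,a}-Y^1_{s,a})\big)_a,\qquad \Gamma\preceq\operatorname{diag}(w_{s,a}k_s\tau_{s,a}).$$
So $Z_s$ has conditional mean $D_s$ and conditional variance at most $V_s+2\sqrt{V_s}\,D_s$, where $V_s=\sum_a(w_{s,a}k_s\tau_{s,a})^2$.

Consequently $Z-D$ is the final value of a mean-zero martingale whose predictable variation $W$ satisfies
$$W\le V+2\sqrt V\,D,\qquad V=\sum_sV_s.$$

If $X\sim\mathrm{Bin}(k,r)$ with $k\ge1$ and $r>0$, then
$$\mathbb E\frac1{(1+X)^2}\le\mathbb E\frac2{(X+1)(X+2)}\le\frac2{k^2r^2}.$$
Apply this with $r=\max\{p_s(a),q_s(a)\}\ge\tau_{s,a}/2$. Each cell contributes at most $8$ to $\mathbb EV$. Hence $V\le\sigma^2:=800m$ with probability at least $0.99$.

Stopping the martingale before its predictable variation exceeds $v$, and applying Chebyshev's inequality, gives
$$\Pr(|Z-D|\ge x,\ W\le v)\le v/x^2.$$
For $j\ge0$, put $x_j=1800\cdot2^j\sigma$. Then
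$$\Pr\big(V\le\sigma^2,\ D\le4x_j,\ |Z-D|\ge x_j\big)\le\frac{\sigma^2+8\sigma x_j}{x_j^2}\le\frac{9}{1800\cdot2^j}.$$
These probabilities sum to at most $0.01$.

Suppose that $V\le\sigma^2$ and that none of these events occurs. Take the least $j$ with $D\le4x_j$. Then $|Z-D|<x_j\le\max\{1800\sigma,\ D/2\}$. ∎

Call a context *frequent* if $n\mu(s)\ge100$. This property does not depend on the data. Define the deterministic quantity
$$D^\star=\sum_{s\text{ frequent}}\ \sum_a\frac{(n\mu(s))^2\,\delta_{s,a}^2}{1+n\mu(s)\tau_{s,a}}.$$

**Lemma 4.** *With probability at least $0.99$, $D\ge10^{-5}D^\star$.*

*Proof.* Fix a cell $(s,a)$ with $s$ frequent. By the Chernoff bound, $\min\{N_s,N_s'\}\ge n\mu(s)/2$ except with probability $2e^{-100/8}<0.001$. In that case $s$ is supported and $k_s\ge n\mu(s)/7$. Given $k_s$, Markov's inequality gives $X^3_{s,a}+Y^3_{s,a}\le1000k_s\tau_{s,a}$ except with probability $0.001$.

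The function $k\mapsto k^2/(1+k\tau_{s,a})$ is increasing. So when both events hold, the cell's term in $D$ is at least $1/49000$ times its term in $D^\star$.

The cells for which one of the events fails carry at most $0.002D^\star$ in expectation. By Markov's inequality, they carry more than $D^\star/2$ with probability at most $0.004$. Otherwise $D\ge D^\star/98000$. ∎

### B.3 Unsupported contexts

Condition on the first batch, which fixes $F$. Put
$$\alpha=\mathbb E_PF,\qquad\alpha'=\mathbb E_QF,\qquad D'=n^2\|\alpha-\alpha'\|_2^2.$$
For unsupported $s$, we have $\alpha_{s,a}=\nu_P(s)p_s(a)$ and $\alpha'_{s,a}=\nu_Q(s)q_s(a)$. All other coordinates are zero.

**Lemma 5.** *On the event of Lemma 2, $|T-D'|\le D'/2+C_0\sqrt{Rm}$ with conditional probability at least $0.99$.*

*Proof.* The statistic $T$ has the form in (4), with mean $D'$ and
$$\Gamma\preceq n\big(\mathbb E_PFF^\top+\mathbb E_QFF^\top\big).$$
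For independent $x,x'\sim P$, the budget ensures that $0\le\langle F(x),F(x')\rangle\le R$. Hence
$$\|\mathbb E_PFF^\top\|_F^2=\mathbb E\langle F(x),F(x')\rangle^2\le R\|\alpha\|_2^2,$$
and likewise for $Q$.

Let $\beta$ be the coordinatewise minimum of $\alpha$ and $\alpha'$. Since $\sum_a\beta_{s,a}\le\mu(s)$, Lemma 2 gives $\|\beta\|_2^2\le1800m/n^2$. Both $\|\alpha\|_2$ and $\|\alpha'\|_2$ are at most $\|\beta\|_2+\|\alpha-\alpha'\|_2$. Put $\sigma=\sqrt{Rm}$, and note that $\sigma\ge R$. Then
$$\|\Gamma\|_F\le n\sqrt R\,(\|\alpha\|_2+\|\alpha'\|_2)\le85\sigma+2\sqrt{\sigma D'}.$$

By (4) and Young's inequality,
$$\operatorname{Var}T\le C\big(\sigma^2+\sigma D'+\sigma^{1/2}D'^{3/2}\big)\le D'^2/400+C\sigma^2.$$
Chebyshev's inequality at ten standard deviations completes the proof. ∎

### B.4 Proof of Theorem 1

The conclusions of Lemmas 2–5 hold together with probability at least $0.94$. We work on this event.

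If $P=Q$, then $p_s=q_s$ for every context of positive probability. So $D=D'=0$ and the algorithm accepts.

It remains to show that acceptance implies $d_{\rm TV}(P,Q)<\epsilon$. If the algorithm accepts, Lemmas 3–5 give
$$D\le4C_0\sqrt m,\qquad D^\star\le C\sqrt m,\qquad D'\le4C_0\sqrt{Rm}.\tag{5}$$

Apply Lemma 1 with
$$\mathcal H=\{(s,a):\ s\text{ is frequent and }n\mu(s)\tau_{s,a}\ge1\}.$$
Since $\omega\le\mu$, we have $h\le2D^\star/n$. To bound $\ell$, we cover the remaining cells by three classes and use the Cauchy–Schwarz inequality in each.

*Frequent contexts.* A cell outside $\mathcal H$ has $n\mu(s)\tau_{s,a}<1$. Summing over these cells,
$$\sum\mu(s)\delta_{s,a}\le\Big(m\sum\mu(s)^2\delta_{s,a}^2\Big)^{1/2}\le\frac{\sqrt{2mD^\star}}{n}.$$

*Supported contexts that are not frequent.* Here $\mu(s)<100/n$ and $k_s^2w_{s,a}\ge k_s^2/(1+2k_s)\ge1/3$. So these cells contribute at most $100\sqrt{3mD}/n$.

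*Unsupported contexts.* For each such $s$,
$$\nu_P(s)\|p_s-q_s\|_1\le\|\alpha_s-\alpha'_s\|_1+|\nu_P(s)-\nu_Q(s)|\le2\|\alpha_s-\alpha_s'\|_1.$$
Since $\omega\le\nu_P$, these cells contribute at most $2\sqrt{mD'}/n$.

Finally, Lemma 2 and the choice of $R$ give $\epsilon_\zeta\le\epsilon/6$. Combining these bounds with (5) and $1\le R\le1+3600m/(n\epsilon)$,
$$d_{\rm TV}(P,Q)\le\frac\epsilon2+C\left(\frac{m^{1/4}}{\sqrt n}+\frac{m^{3/4}R^{1/4}}{n}\right)\le\frac\epsilon2+C\left(\frac{m^{1/4}}{\sqrt n}+\frac{m^{3/4}}{n}+\frac{m}{n^{5/4}\epsilon^{1/4}}\right).$$
The last three terms in parentheses are at most $\epsilon C_1^{-1/2}$, $\epsilon C_1^{-1}$ and $\epsilon C_1^{-5/4}$. The constant $C$ does not depend on $C_1$. For large enough $C_1$, the right side is therefore less than $\epsilon$. ∎

## C Proofs for the Lower Bound

Fix an integer $K\ge\max\{2,1/\eta\}$. Constants $C_K$ depend only on $K$. All limits are as $d\to\infty$, uniformly in $\epsilon\le1/2$. Set
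$$L=\lfloor d^{1/5}\rfloor,\qquad G=\lfloor L^4/(\ln L)^3\rfloor,\qquad B=\lceil5\cdot2^K\ln L\rceil.$$
We show that no tester succeeds with $n\le G^{1-1/K}/\epsilon$ samples from each distribution. This suffices because $G^{1-1/K}\ge d^{4/5-\eta}$ for large $d$.

We write $d_{\rm H}^2(\pi,\pi')=\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$. The distance $d_{\rm H}$ is a metric, it is at least $d_{\rm TV}$, and it does not increase under Markov kernels. Its square is jointly convex and is subadditive over products.

### C.1 The construction

**The graph.** There are $B$ parentless *tag* nodes $t_1,\dots,t_B$ and $G$ *groups*. Each group has a parentless root $u$ and $L$ *slots*. A slot consists of nodes $v_0,\dots,v_B$ and a label $y$, with the following parents:

- the parent of $v_0$ is the root $u$;
- for $i\ge1$, the parents of the *gate* $v_i$ are $v_{i-1}$ and $t_i$;
- the parent of $y$ is $v_B$.

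All nodes are binary, and the in-degree is two. There are $B+G+GL(B+2)$ nodes, which is at most $d$ for large $d$. We add isolated constant nodes to reach $d$.

**The tables.** Tags are fair bits, and each root equals one with probability $12\epsilon/G$. We set $v_0=0$ when $u=0$, and $y=0$ when $v_B=0$. A slot is then specified by three choices.

- Its *activation probability* is $\Pr(v_0=1\mid u=1)$.
- Each gate either *copies*, with $v_i=v_{i-1}$, or *checks*, with $v_i=v_{i-1}t_i$.
- When $v_B=1$, its label is either *fair* or *fixed*. A fair label is a fresh fair bit in each sample. A fixed label is a uniform bit drawn once, when the network is generated.

**The priors.** For $j=0,\dots,K$, let $\theta_j=(j+1)/(K+2)$. Each group independently draws a hidden array $r=(r_{j,i})$, indexed by $0\le j\le K$ and $1\le i\le B$. Its entries are independent, with density
$$g(x)=4\cos^2\big(2\pi(x-\tfrac12)\big)\,\mathbb 1\big(\tfrac14\le x\le\tfrac34\big).$$
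Given $r$, each slot in the group independently receives one of three types.

- **Signal**, with probability $1/2$. The activation probability is $1/L$, all gates copy, and the label is fixed.
- **Background**, with probability $1/4$. The activation probability is $1/2$, all gates copy, and the label is fair.
- **Decoy**, with probability $1/4$. A pair $(j,i)$ is drawn uniformly. The activation probability is $\theta_j$, gate $i$ checks, and the other gates copy. The label is fixed with probability $r_{j,i}$ and fair otherwise.

Under the *null prior*, $P$ and $Q$ share all these choices, so $P=Q$. The *alternative prior* differs in one respect: each signal slot draws its fixed bit independently for $P$ and for $Q$.

**Lemma 6.** *Under the alternative prior, $d_{\rm TV}(P,Q)\ge\epsilon$ with probability $1-o(1)$.*

*Proof.* Call a slot *discordant* if it is a signal slot whose two fixed bits differ. Slots are discordant independently with probability $1/4$. By Hoeffding's inequality, every group has at least $L/5$ discordant slots, except with probability $Ge^{-L/200}=o(1)$.

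A sample from $P$ with $v_0=1$ in a discordant slot has probability zero under $Q$. On the event above, the $P$-probability of such a sample is at least
$$1-\Big(1-\frac{12\epsilon}{G}(1-e^{-1/5})\Big)^G\ge1-e^{-2\epsilon}\ge\epsilon.\qquad∎$$

### C.2 The law of one group

A sample *visits* a group if the root of that group equals one. Call the values of the tags and roots in the $2n$ samples *regular* if the following two conditions hold.

1. Each group has at most $K$ visitors.
2. For each group and each pair $J$ of its visitors, there is an index $i(J)$ such that $t_{i(J)}=1$ for both members of $J$, and $t_{i(J)}=0$ for the other visitors of that group.

**Lemma 7.** *The tags and roots are regular with probability $1-o(1)$.*

*Proof.* The number of visitors of a group is binomial with mean at most $24G^{-1/K}$. So the first condition fails with probability at most $G(24G^{-1/K})^{K+1}=o(1)$.

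Tags are independent of roots. Given roots that satisfy the first condition, the second fails with probability at most $GK^2(1-2^{-K})^B\le GK^2L^{-5}=o(1)$. ∎

**Lemma 8.** *Condition on regular tags and roots, and fix a group. Let $\Pi^0$ and $\Pi^1$ be the laws of all its observed slot values under the null and alternative priors. Then $d_{\rm H}^2(\Pi^0,\Pi^1)\le C_KB^2/L^4$.*

*Proof.* All slot values are zero in samples that do not visit the group. Let $k\le K$ be the number of visitors. If $k\le1$ the two laws are equal, so assume $k\ge2$.

The *record* of a slot lists the values of its nodes for the $k$ visitors. Given $r$, the $L$ records are independent. Their common law under hypothesis $e\in\{0,1\}$ is
$$\pi^e_r=\frac12S^e+\frac14S^{\rm bg}+\frac1{4(K+1)B}\sum_{j,i}\Big(r_{j,i}S^{\rm fix}_{j,i}+(1-r_{j,i})S^{\rm fair}_{j,i}\Big).\tag{6}$$
Here $S^e$, $S^{\rm bg}$, $S^{\rm fix}_{j,i}$ and $S^{\rm fair}_{j,i}$ are the record laws of signal slots, background slots and the two kinds of decoy slot, averaged over any fixed bits.

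*Step 1: the effect of the alternative.* The *active set* of a record is the set of visitors with $v_0=1$. For a pair $J$, consider the records with active set $J$ in which both members have $v_0=\dots=v_B=1$. On these records, let $\kappa_J$ be the law with a common uniform label minus the law with two independent uniform labels.

Call a pair *mixed* if it has one sample from $P$ and one from $Q$. Given its active set, a signal slot has the same law under both hypotheses if that set has size at most one or is an unmixed pair. For a mixed pair $J$, the alternative law minus the null law is $-\kappa_J$. Hence
$$S^1-S^0=-\gamma\sum_{J\text{ mixed}}\kappa_J+E,\qquad \gamma=L^{-2}(1-1/L)^{k-2}.\tag{7}$$
The remainder $E$ comes from active sets of size at least three, so $\|E\|_1\le C_KL^{-3}$. It is supported on records in which every active visitor has $v_0=\dots=v_B=1$.

*Step 2: decoys reproduce each $\kappa_J$.* Conditioning on the active set $I$ gives
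$$S^{\rm fix}_{j,i}-S^{\rm fair}_{j,i}=\sum_I\theta_j^{|I|}(1-\theta_j)^{k-|I|}\,\kappa_{I,i},$$
where the signed measure $\kappa_{I,i}$ does not depend on $j$. A single observed label is uniform under both label rules. So $\kappa_{I,i}=0$ unless at least two members of $I$ have $t_i=1$. By regularity, for pairs $I$ and $J$, the measure $\kappa_{I,i(J)}$ equals $\kappa_J$ if $I=J$ and is zero otherwise.

The polynomials $\theta^l(1-\theta)^{k-l}$, for $0\le l\le k$, are linearly independent and have degree at most $K$. Their vectors of values at $\theta_0,\dots,\theta_K$ are therefore linearly independent. So there are numbers $\lambda_0,\dots,\lambda_K$, depending only on $k$ and $K$, such that
$$\sum_j\lambda_j\theta_j^l(1-\theta_j)^{k-l}=\mathbb 1(l=2)\qquad\text{for }0\le l\le k.$$
Consequently, for every pair $J$,
$$\sum_j\lambda_j\big(S^{\rm fix}_{j,i(J)}-S^{\rm fair}_{j,i(J)}\big)=\kappa_J.\tag{8}$$

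*Step 3: shifting the hidden array.* Distinct pairs have distinct indices $i(J)$. For mixed pairs $J$, put
$$\Delta_{j,i(J)}=-2(K+1)B\gamma\lambda_j,$$
and set all other entries of $\Delta$ to zero. The array $\Delta$ does not depend on $r$, and $\|\Delta\|_2\le C_KB/L^2$. For large $d$, the entries of $r+\Delta$ therefore lie in $[0,1]$. Equations (6)–(8) give
$$\pi_r^1=\pi^0_{r+\Delta}+E/2.$$

The background slots give every record in the support of $E$ probability at least $4^{-K-1}$ under $\pi^0_{r+\Delta}$. Thus
$$d_{\rm H}^2(\pi^1_r,\pi^0_{r+\Delta})\le4^{K+1}\|E/2\|_1^2\le C_KL^{-6}.$$
Let $\widetilde\Pi=\mathbb E_r\big[(\pi^0_{r+\Delta})^{\otimes L}\big]$. Subadditivity and convexity give $d_{\rm H}^2(\Pi^1,\widetilde\Pi)\le C_KL^{-5}$.

The laws $\widetilde\Pi$ and $\Pi^0$ are obtained by applying the same Markov kernel to $r+\Delta$ and to $r$. The function $\sqrt g$ is Lipschitz on $\mathbb R$ and is supported on an interval of length $1/2$. So shifting one entry of $r$ by $x$ costs at most $Cx^2$ in squared Hellinger distance. It follows that
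$$d_{\rm H}^2(\widetilde\Pi,\Pi^0)\le C\|\Delta\|_2^2\le C_KB^2/L^4.$$
The triangle inequality for $d_{\rm H}$ completes the proof. ∎

### C.3 Proof of Theorem 2

The tags and roots have the same law under both priors, and they are independent of the slot parameters. Given the tags and roots, the observations in different groups are independent.

By Lemmas 7 and 8, the laws of the complete data under the two priors are at total variation distance at most
$$o(1)+\sqrt{C_KGB^2/L^4}=o(1),$$
because $GB^2/L^4\le C_K/\ln L$.

A valid tester accepts with probability at least $2/3$ under the null prior. By Lemma 6, it accepts with probability at most $1/3+o(1)$ under the alternative prior. For large $d$, this contradicts the bound above. ∎
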